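# A Speed Limit for Annealed Variational Bayesian Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian (VB) blind deconvolution is commonly run while the assumed noise level is divided by a constant $\beta$ at every iteration. Wipf and Zhang identified the cost function that the algorithm descends at a fixed noise level, which leaves open how quickly that level may fall. We determine the limit for noiseless data with periodic boundary conditions, assuming that the blur is invertible, positive on its window, and identifiable when the sharp image is known.

For the Jeffreys prior, and for every prior with an affine nondecreasing energy function, there is one critical factor $\beta_c$, given by an explicit eigenvalue equation. Below $\beta_c$, runs started sufficiently close to the truth at low noise recover it. Above $\beta_c$, almost all of these runs converge to a wrong kernel. Even among arbitrary initializations, those that reach the truth through positive kernels then form a null set.

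For a positive blur profile $h$ without spectral zeros and any finitely supported image, $\beta_c$ is asymptotically at most the root of $\kappa(\beta-1)(\sqrt\beta-1)=1$ as the window grows, where $\kappa=\|h\|_1^2/\|h\|_2^2$. A point source attains this bound. In particular, the published choice $\beta=1.15$ is too fast for a two-dimensional Gaussian blur with standard deviation three pixels in a sufficiently wide window. For isolated spikes, inserting pauses into the schedule restores local recovery at any average speed.

## 1. Introduction

In blind deconvolution one observes

$$y=k^\circ*x^\circ \tag{1}$$

and must estimate both the blur kernel $k^\circ$ and the sharp image $x^\circ$, usually in a gradient domain where $x^\circ$ is sparse. Many pairs satisfy (1), so the answer depends on the prior and on the route taken by the optimizer. The VB method of Levin et al. (2011) controls this route through an assumed noise variance $\lambda$, which is reduced geometrically.

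Wipf and Zhang (2013) showed why this matters. At $\lambda=0$ the VB image penalty coincides with that of maximum a posteriori estimation, while at positive $\lambda$ its concavity adapts to the noise level. They attribute the advantage of VB to the resulting path, and illustrate this with noiseless spikes and a reduction factor of $1.15$. Since a larger factor would save iterations, it is natural to ask how far it can be raised.

Section 2 recalls the algorithm and related work. Section 3 finds the critical factor, evaluates it in terms of the blur, and considers other schedules. Section 4 shows that a small minimum noise level is an expensive remedy, and Section 5 concludes.

## 2. Fixed versus Decreasing Noise

Images live on the periodic grid $\mathbb Z_N^d$, which has $n$ pixels. Kernels are supported on a window $\Omega$ with at least two pixels. Unmarked norms are Euclidean. Starting from $k_0$, variances $\gamma_0>0$ and $\lambda_0>0$, Algorithm 1 of Wipf and Zhang reads

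$$
\begin{aligned}
x_t&=\arg\min_x\ \|y-k_t*x\|^2+\lambda_t\sum_i x_i^2/\gamma_{t,i},\\
C_{t,i}&=\big(\|k_t\|^2/\lambda_t+1/\gamma_{t,i}\big)^{-1},\\
k_{t+1}&=\arg\min_{k\in\mathbb R^\Omega,\ k\ge0}\ \|y-k*x_t\|^2+\|k\|^2\sum_iC_{t,i},\\
\gamma_{t+1,i}&=\varphi(x_{t,i}^2+C_{t,i}),\qquad \lambda_{t+1}=\lambda_t/\beta .
\end{aligned}\tag{2}
$$

Here $\beta>1$, and until Section 4 the noise level tends to zero.

The prior enters only through $\varphi$. Wipf and Zhang describe priors by an energy function $f(\gamma)$, and their Theorem 5 singles out $f(\gamma)=a\gamma+b$ with $a\ge0$. For these priors,

$$\varphi(v)=\frac{2v}{1+\sqrt{1+4av}}.$$

Their recommended Jeffreys prior has $a=0$, so $\varphi(v)=v$.

Their Theorem 1 interprets (2) as a descent method when $\lambda$ is held fixed. Later landscape analyses, such as those of Kuo et al. (2019) and Nguyen et al. (2025), describe the minimizers of other fixed objectives. These results do not decide whether (2) keeps up with a moving $\lambda$.

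There are known reasons for caution. EM and its variational form become slow at low noise (Bermond and Cardoso, 1999; Petersen et al., 2005). Lin et al. (2010) prove that an inexact augmented Lagrangian method may fail when its reciprocal penalty parameters are summable. For reweighted least squares, adaptive smoothing rules have both convergence guarantees (Daubechies et al., 2010; Peng et al., 2022) and counterexamples (Aravkin et al., 2019). Fogliani et al. (2026) relate annealing speed to mode collapse for Gaussian mixtures. To our knowledge, no threshold was known for (2). Summability of $\lambda_t$ cannot supply one, since it holds for every $\beta>1$.

Under the assumptions of Section 3.1, we reach three conclusions.

- Steady cooling changes the effective prior. For the affine energies, the rescaled iteration near the truth descends a cost that violates Wipf and Zhang's concavity criterion.
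- Beyond a critical speed, this cost has no local minimum, and no recovering run is stable under perturbation.
- The shape of the schedule matters. A staircase can succeed locally where a geometric schedule of the same average speed fails.

## 3. Analysis of Annealed Variational Bayes

### 3.1 Notation and Definitions

Scale the truth so that $\|k^\circ\|=1$. Write $H\xi=k^\circ*\xi$, and $We=e*x^\circ$ for $e\in\mathbb R^\Omega$. Let $S$ be the support of $x^\circ$ and $Z$ its complement.

**Definition 1.** The factorization (1) is *regular* if $k^\circ>0$ on $\Omega$, $H$ is invertible, and $W$ is injective. A run *recovers* it if $(k_t,x_t)\to(\nu k^\circ,x^\circ/\nu)$ for some $\nu>0$.

**Definition 2.** A prior has *order* $\alpha>0$ if $\varphi$ is real analytic on a neighborhood of $[0,\infty)$, is positive on $(0,\infty)$, and satisfies $\varphi(0)=0$ and $\varphi'(0)=1/\alpha$.

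All the affine energies have order one. The prior $|x|^{-\alpha}$ has $\varphi(v)=v/\alpha$, and hence order $\alpha$.

Kernel errors other than rescalings perturb the data within

$$\mathcal P=\operatorname{range}(W)\cap y^\perp .$$

For $s\in(0,\infty)^Z$ and a scalar $\sigma$, define

$$
Q_s(p)=\min_\xi\ \|p+H\xi\|^2+\sum_{i\in Z}\frac{\xi_i^2}{s_i},
\qquad
M(\sigma)=1-\min_{p\in\mathcal P,\ \|p\|=1}Q_{\sigma\mathbf 1}(p). \tag{3}
$$

At $\sigma=0$ the penalty is replaced by the constraint $\xi_Z=0$, and we set $M(\infty)=1$. The function $M:[0,\infty]\to[0,1]$ is continuous and nondecreasing, and is computed by a symmetric eigenvalue problem. It measures the largest fraction of a kernel error that the image can absorb when the zero pixels have variance $\sigma\lambda$.

### 3.2 Connecting Cooling Speed with Recovery

Our main result follows. All proofs are in Appendix A.

**Theorem 1.** *Let (1) be regular, let the prior have order $\alpha$, and fix $\beta>1$ and $g>0$. Put $\sigma=\max\{\beta/\alpha-1,0\}$.*

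1. *Suppose $\sqrt\beta\,M(\sigma)<1$. There is $\delta>0$ such that every run with*
$$\lambda_0\le\delta^2,\qquad\|k_0-k^\circ\|\le\delta\sqrt{\lambda_0},\qquad\min_i\gamma_{0,i}\ge g$$
*recovers the truth, and $\big\|k_t/\|k_t\|-k^\circ\big\|=o(\sqrt{\lambda_t})$.*

2. *Suppose $\sqrt\beta\,M(\sigma)>1$ and $\beta>\alpha$.*

   *(a) For every $\lambda_0>0$, the pairs $(k_0,\gamma_0)$ whose run recovers the truth and has $k_t>0$ on $\Omega$ for all $t\ge1$ form a Lebesgue null set.*

   *(b) There is $\delta>0$ such that every run with $\lambda_0\le\delta^2$, $\|k_0-k^\circ\|\le\delta$ and $\min_i\gamma_{0,i}\ge g$ has positive kernels and converges to an exact factorization $y=k_\infty*x_\infty$. For each such $\lambda_0$ and almost every such $(k_0,\gamma_0)$, the limit $k_\infty$ is not a multiple of $k^\circ$. If $M(0)<1$, the support of $x_\infty$ then strictly contains $S$.*

   *(c) If any run recovers the truth, then at every sufficiently late time $t$, almost every sufficiently small perturbation of $(k_t,\gamma_t)$ destroys recovery.*

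Part (c) also covers runs that touch the constraint $k\ge0$ on their way.

The function $\beta\mapsto\sqrt\beta\,M(\beta-1)$ is continuous and increases strictly from $M(0)\le1$ to infinity. This gives the following.

**Corollary 1.** *For a regular factorization, let $\beta_c\ge1$ be the unique solution of*

$$\sqrt{\beta_c}\,M(\beta_c-1)=1. \tag{4}$$

*For every prior of order one, part 1 of Theorem 1 applies when $1<\beta<\beta_c$, and part 2 applies when $\beta>\beta_c$.*

Thus no choice among the affine energies improves the threshold.

To see where (4) comes from, take $\alpha=1$ and put $s_i=\gamma_i/\lambda$ at a zero pixel. If the estimate there is negligible, (2) gives

$$s_i\leftarrow\frac{\beta s_i}{1+s_i}.$$

Without cooling this tends to zero. With cooling it tends to $\beta-1$, because $C_i$ was computed at the previous noise level. The zero pixels therefore keep absorbing part of the kernel error, which contracts by the factor $M(\beta-1)$. Meanwhile $\sqrt\lambda$, the size above which an artifact is treated as a real edge, contracts by $\beta^{-1/2}$.

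This linearization does not prove failure, since the error might tend to zero in some other way. We show that every recovering run has kernel error $O(\sqrt{\lambda_t})$. In units of $\sqrt{\lambda_t}$, its error $u\in\mathcal P$ and its variances asymptotically follow a descent method for

$$
U(u,s)=Q_s(u)-(1-\beta^{-1/2})\|u\|^2+\sum_{i\in Z}\Big[\log(1+s_i)-\Big(1-\frac\alpha\beta\Big)\log s_i\Big]. \tag{5}
$$

The pixel penalty in (5) is Wipf and Zhang's coupled penalty with the energy $f(\gamma)=-(1-\alpha/\beta)\log\gamma$. For $\beta>\alpha$ this energy is convex and decreasing, whereas their Theorem 2 calls for a concave, nondecreasing one. Above the threshold, the negative quadratic term in (5) makes every critical point unstable.

### 3.3 Evaluating the Critical Factor

The quantity $\kappa(k)=\|k\|_1^2/\|k\|^2$ counts the effective number of pixels in a blur. Let $\bar\beta(\kappa)>1$ solve

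$$\kappa(\beta-1)(\sqrt\beta-1)=1. \tag{6}$$

Then $\bar\beta(\kappa)-1\sim\sqrt{2/\kappa}$ as $\kappa\to\infty$.

**Theorem 2.**

1. *Suppose (1) is regular and its spikes are isolated, meaning that the translates $i+\Omega$, $i\in S$, are disjoint. With $\kappa=\kappa(k^\circ)$,*
$$M(\sigma)\le\frac{\kappa\sigma}{1+\kappa\sigma},\qquad\text{and hence}\qquad\beta_c\ge\bar\beta(\kappa).$$

2. *Let $h>0$ be summable on $\mathbb Z^d$, with nowhere vanishing Fourier transform, and let $x^\circ\ne0$ be any finitely supported image. Let $k^\circ$ be the normalized restriction of $h$ to $\Omega=\{-L,\dots,L\}^d$, on a grid with $N\ge4L$. Then (1) is regular for large $L$, and*
$$\limsup_{L\to\infty}\ \sup_{N\ge4L}\ \beta_c\le\bar\beta(\kappa(h)).$$
*If $x^\circ$ is a single spike, then $\beta_c\to\bar\beta(\kappa(h))$.*

In the wide-window limit, no image permits faster cooling than a point source. For large $\kappa$, a stable geometric schedule then needs at least about $\sqrt{\kappa/2}$ iterations for each reduction of $\log\lambda$ by one.

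### 3.4 Illustrative Example using Gaussian Blur

At $\beta=1.15$, equation (6) gives $\kappa\approx92.1$. Since $\kappa\le|\Omega|$, this factor is locally safe for every regular instance with isolated spikes and a window of at most 92 pixels.

Now take $h(j)=\exp(-\|j\|^2/18)$ on $\mathbb Z^2$, a Gaussian with standard deviation three pixels. Poisson summation shows that its Fourier transform is positive and that $\kappa(h)$ differs from $36\pi\approx113.1$ by less than $10^{-6}$. Hence $\bar\beta\approx1.135$.

For every nonzero finitely supported image and every sufficiently wide window, the factor $1.15$ therefore falls under part 2 of Theorem 1. This includes a single noiseless spike, where the observation is the kernel itself.

### 3.5 Other Choices for the Schedule

The variances of the zero pixels shrink relative to $\lambda$ whenever cooling pauses. The next result uses this.

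**Theorem 3.** *Let (1) be regular and let the prior have order $\alpha$. Suppose the ratios $\beta_t=\lambda_t/\lambda_{t+1}\ge1$ are $T$-periodic and not all equal to one. Define*

$$\sigma_0=\infty,\qquad\sigma_{t+1}=\frac{\beta_t}{\alpha(1+1/\sigma_t)}.$$

*If $\prod_{t<T}\sqrt{\beta_t}\,M(\sigma_t)<1$, then the conclusion of part 1 of Theorem 1 holds.*

For $\alpha=1$, consider the staircase $\lambda_t=\lambda_0\beta^{-T\lfloor t/T\rfloor}$, whose average reduction factor is $\beta$. Here $\sigma_t=1/t$ for $1\le t<T$, so the condition holds for all large $T$ whenever $\sqrt\beta\,M(0)<1$.

For isolated spikes $M(0)=0$, so every average speed is attainable locally. For isolated spikes in the example above, $T=18$ suffices, because

$$\sum_{t=1}^{17}\log(1+t/114)>1.27>9\log1.15 .$$

Alternatively, one can keep the geometric schedule and replace the Jeffreys prior by $|x|^{-\beta}$. This divides the variance update by $\beta$ and gives $\sigma=0$ in Theorem 1. Both remedies are local, and their guaranteed neighborhoods may be small.

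## 4. The Trouble with a Minimum Noise Level

In practice, cooling stops at the first time $T$ with $\lambda_T\le\lambda_{\min}$, after which the iteration continues at fixed noise. For a run covered by part 1 of Theorem 1, the error is already $o(\sqrt{\lambda_{\min}})$ at time $T=O(\log(1/\lambda_{\min}))$. One might hope that a run cooled too quickly catches up soon afterwards. For the Jeffreys prior, this takes exponentially longer than the cooling itself.

**Corollary 2.** *Use the Jeffreys prior with $\beta>\beta_c$, and fix an initialization from part 2(b) of Theorem 1 whose limit kernel is not a multiple of $k^\circ$. There is $c>0$ such that, for all sufficiently small $\lambda_{\min}$, the run with this minimum noise level satisfies*

$$\Big\|\frac{k_t}{\|k_t\|}-k^\circ\Big\|\ge c\qquad\text{for}\quad T\le t\le T+\frac{c}{\lambda_{\min}\log(1/\lambda_{\min})}.$$

## 5. Conclusion

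For regular, noiseless instances with periodic boundary conditions, we have established the following.

- Geometric noise reduction in VB has a sharp stability threshold, which is the same for all priors of order one.
- In the wide-window setting of Theorem 2, the best threshold over all images is $\bar\beta(\kappa)\approx1+\sqrt{2/\kappa}$.
- For isolated spikes, pauses or a more singular prior remove this local restriction.

We have not treated $\beta=\beta_c$, observation noise, true kernels with zeros inside the window, or the variant that learns $\lambda$. The size of the error at a wrong limit depends on the instance and the initialization, and we claim no uniform lower bound on it.

## Appendix A: Proofs

### Preliminaries

Let $P$ be the orthogonal projector onto $\mathcal P$. Let $D_s$ be diagonal, with entries $1/s_i$ on $Z$ and $0$ on $S$, and put

$$B(s)=(H^TH+D_s)^{-1}H^T,\qquad R(s)=I-HB(s).$$

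The minimizer in (3) is $-B(s)p$, and $Q_s(p)=\langle p,R(s)p\rangle$. Also $0\preceq R(s)\preceq I$. Since $D_sx^\circ=0$, we have $R(s)y=0$.

**Normalization.** Let $\ell(k)=\langle Wk,y\rangle/\|y\|^2$, so that $\ell(k^\circ)=1$. When $\nu=\ell(k)>0$, replace $(k,x,C,\gamma)$ by $(k/\nu,\nu x,\nu^2C,\nu^2\gamma)$. This leaves (2) unchanged, except that $\varphi$ becomes $\varphi_\nu(v)=\nu^2\varphi(v/\nu^2)$, which has the same order.

From a normalized state, one iteration produces $\tilde k$ and $\tilde\gamma_i=\varphi_\nu(x_i^2+C_i)$. The next normalized state is

$$k^+=\tilde k/\ell(\tilde k),\qquad\gamma^+=\ell(\tilde k)^2\tilde\gamma,\qquad\nu^+=\nu\,\ell(\tilde k).$$

For a normalized state, write

$$e=k-k^\circ,\quad p=We\in\mathcal P,\quad\xi=x-x^\circ,\quad r=k*x-y,\quad s=\gamma_Z/\lambda .$$

Decreasing $g$ only weakens the hypotheses of the theorems. We may therefore assume that the normalized initial variances are at least $g$, and that $4g<\varphi_\nu((x_i^\circ)^2)$ for all $i\in S$ and $\nu\in[1/2,2]$.

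Call a state *near* if $\nu\in[1/2,2]$, $\gamma_i\ge g$ on $S$, and $\|p\|+\sqrt\lambda\le\delta_0$, where $\delta_0$ is a small constant. Constants may depend on the instance, the prior, the schedule ratios and $g$.

**Lemma 1.** *At a near state, $\tilde k>0$ on $\Omega$ and $\gamma_i^+\ge2g$ on $S$. Uniformly in $s$,*

$$\xi=-B(s)p+O(\|p\|^2+\lambda),\qquad r=R(s)p+O(\|p\|^2+\lambda), \tag{7}$$

$$p^+=P(I-R(s))p+O(\|p\|^2+\lambda), \tag{8}$$

$$\|p^+-p\|+|\nu^+-\nu|=O(\|r\|+\lambda), \tag{9}$$

$$s_i^+=\frac\beta\alpha\big(1+O(\|p\|+\lambda)\big)\Big(\frac{\xi_i^2}\lambda+\frac{s_i}{1+s_i}\Big),\qquad i\in Z. \tag{10}$$

*Proof.* Let $H_k$ and $W_x$ denote convolution with $k$ and $x$, the latter acting on $\mathbb R^\Omega$. Put $\Gamma=\operatorname{diag}\gamma$ and $\tau=\sum_iC_i=O(\lambda)$. The normal equations for the image and for the unconstrained kernel give

$$
\begin{aligned}
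\xi&=-(H_k^TH_k+\lambda\Gamma^{-1})^{-1}(H_k^Tp+\lambda\Gamma^{-1}x^\circ),\\
\tilde k-k&=-(W_x^TW_x+\tau I)^{-1}(W_x^Tr+\tau k).
\end{aligned}\tag{11}
$$

The matrix $H_k^TH_k+\lambda\Gamma^{-1}$ differs from $H^TH+D_s$ by $O(\|p\|+\lambda)$, and both are uniformly positive definite. Moreover $\lambda\Gamma^{-1}x^\circ=O(\lambda)$ and $r=p+H\xi+e*\xi$. This proves (7).

Since $W$ is injective and $W_x=W+O(\|\xi\|)$, we have $\tilde k-k=O(\|r\|+\lambda)$. Thus the sign constraint is inactive and (9) holds.

By (11), $W(\tilde k-k)$ is minus the projection of $r$ onto $\operatorname{range}(W)$, up to $O(\|p\|^2+\lambda)$. Because $R(s)p\perp y$, it equals $-PR(s)p+O(\|p\|^2+\lambda)$. Hence $\ell(\tilde k)=1+O(\|p\|^2+\lambda)$, and (8) follows.

The claims about variances follow from continuity, from $\varphi_\nu(v)=v/\alpha+O(v^2)$, and from $C_i/\lambda=(\|k\|^2+1/s_i)^{-1}$ on $Z$. ∎

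In the next two lemmas the schedule is geometric and $\beta>\max\{1,\alpha\}$. Fix $\theta\in(\alpha/\beta,1)$ and take $2g<(1-\theta)/\theta$. For small $\delta_0$, (10) gives

$$1/s_i^+\le\theta(1+1/s_i). \tag{12}$$

While the states are near, the inequality $s_i\ge g$ is therefore preserved. If they remain near forever, then eventually $s_i>2g$, whatever its initial value.

**Lemma 2.** *There is $\delta_1>0$ with the following property. If a near state has $|\nu-1|+\|p\|+\sqrt\lambda\le\delta_1$ and all $s_i\ge g$, then all later states are near, and the run converges to a regular factorization of $y$. Moreover, for a constant $K$,*

$$\sum_{j\ge t}\|p_{j+1}-p_j\|\le K\big(\|r_t\|+\sqrt{\lambda_t}\big). \tag{13}$$

*Proof.* Let $E=\|r\|^2+\lambda\sum_ix_i^2/\gamma_i$ be the optimal value of the image update. It is invariant under normalization. The normal equations give $\lambda x_i/\gamma_i=-(H_k^Tr)_i$, so for some $c>0$,

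$$E=\|r\|^2+\sum_i\frac{\gamma_i}\lambda(H_k^Tr)_i^2\ge(1+c)\|r\|^2 .$$

Use $x$ as a competitor in the next image update, and $k$ as a competitor in the kernel update. Since $v/\varphi_\nu(v)$ is bounded for bounded $v>0$,

$$E^+\le\|y-\tilde k*x\|^2+\lambda^+\sum_ix_i^2/\tilde\gamma_i\le\|r\|^2+O(\lambda). \tag{14}$$

Consequently, as long as the states are near,

$$\|r_{t+1}\|\le(1+c)^{-1/2}\|r_t\|+O(\sqrt{\lambda_t}).$$

Sum this recursion and apply (9). By (7), the total movement of $(p,\nu)$ up to and including a first exit from the near states is $O(\delta_1)$. For small $\delta_1$ there is thus no exit, and the same summation gives (13).

It follows that $k_t$ and $\nu_t$ converge, that $r_t\to0$, and that $x_t=H_{k_t}^{-1}(y+r_t)$ converges. The limit kernel is positive and invertible because it is close to $k^\circ$. Finally, $k\mapsto k*x_\infty$ is injective because $k\mapsto k*y=HWk$ is. ∎

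The next lemma excludes a slow approach to the truth.

**Lemma 3.** *After a fixed rescaling, every recovering run eventually satisfies the hypotheses of Lemma 2 with strict inequalities. Along its tail, $p_t/\sqrt{\lambda_t}$ and $\log s_t$ are bounded.*

*Proof.* Rescale so that $\nu_t\to1$, replacing $\varphi$ accordingly. Then $p_t\to0$, and $\gamma_{t,i}\to\varphi((x_i^\circ)^2)$ on $S$. The first claim now follows from (12). Since $p_t\to0$, (13) yields

$$\|p_t\|\le K\big(\|r_t\|+\sqrt{\lambda_t}\big). \tag{15}$$

Write $R_t=R(s_t)$. Because all $s_{t,i}\ge g$, there is $q<1$ with

$$0\preceq R_t\preceq(I+gHH^T)^{-1}\preceq qI.$$

Put $v_t=(I-R_t)p_t$ and, when $p_t\ne0$, $\eta_t=\|R_tp_t\|^2/\|p_t\|^2\le1$. Note that

$$(1-q)\|p_t\|\le\|Pv_t\|\le\|p_t\|.$$

Suppose $\lambda_{t_j}/\|p_{t_j}\|^2\to0$ along a subsequence. By (8), for each fixed $m\ge0$ the norm $\|p_{t_j+m}\|$ is comparable to $\|p_{t_j}\|$. At the times $t=t_j+m$, as $j\to\infty$, we therefore have

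$$\lambda_t=o(\|p_t\|^2),\qquad H\xi_t=-v_t+o(\|p_t\|),\qquad p_{t+1}=Pv_t+o(\|p_t\|).$$

Test $Q_{s_{t+1}}(p_{t+1})$ with the vector $a\xi_t$, where $a=\|Pv_t\|^2/\|v_t\|^2\le1$. By (10), its penalty is $O(\lambda_t)$. Hence

$$\frac{Q_{s_{t+1}}(p_{t+1})}{\|p_{t+1}\|^2}\le1-\frac{\|Pv_t\|^2}{\|v_t\|^2}+o(1).$$

Since $p_t\in\mathcal P$,

$$1-\frac{\|Pv_t\|^2}{\|v_t\|^2}\le1-\frac{\langle p_t,v_t\rangle^2}{\|p_t\|^2\|v_t\|^2}=\min_b\frac{\|p_t-bv_t\|^2}{\|p_t\|^2}\le\eta_t .$$

Together with $R_{t+1}^2\preceq qR_{t+1}$, this gives $\eta_{t+1}\le q\eta_t+o(1)$. Thus $\eta_{t_j+m}\le q^m+o(1)$.

Now (7) and (15) imply $1\le Kq^{m/2}$, which is false for large $m$. So $p_t=O(\sqrt{\lambda_t})$. Equations (7) and (10) then bound $s_t$ from above. ∎

### Proof of Theorem 1

For a geometric schedule, the numbers $\sigma_t$ of Theorem 3 decrease to $\sigma$. If $\sqrt\beta M(\sigma)<1$, the product in that theorem is less than one for large $T$. Part 1 thus follows from Theorem 3, whose proof uses only Lemma 1.

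We prove part 2 in five steps.

**Step 1: the rescaled iteration.** Put

$$\varepsilon=\sqrt\lambda,\qquad u=p/\varepsilon,\qquad z=(u,\log s),\qquad w=\gamma_S.$$

For fixed $\lambda$, the variables $(z,w,\nu)$ are smooth coordinates on the original states with $\ell(k)>0$. Let $F_\varepsilon$ denote one unconstrained iteration in these coordinates.

Dividing (11) by $\varepsilon$ shows that $\xi/\varepsilon$, $r/\varepsilon$ and $(\tilde k-k)/\varepsilon$ extend analytically to $\varepsilon=0$. So does $\varphi_\nu(\varepsilon^2v)/\varepsilon^2$. Therefore $F_\varepsilon$ is jointly analytic in the state and $\varepsilon$ near $\varepsilon=0$, and

$$F_0(z,w,\nu)=\Big(\Phi(z),\ \big(\varphi_\nu((x_i^\circ)^2)\big)_{i\in S},\ \nu\Big).$$

With $\zeta=-B(s)u$ and $c_i=s_i/(1+s_i)$, Lemma 1 identifies $\Phi$ as

$$u^+=-\sqrt\beta\,PH\zeta,\qquad s_i^+=\frac\beta\alpha(\zeta_i^2+c_i). \tag{16}$$

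Regard (5) as an analytic function of $z\in\mathcal P\times\mathbb R^Z$. With $\zeta$ and $c_i$ evaluated at $z$, define

$$
\begin{aligned}
G(z'\mid z)={}&\|u'+H\zeta\|^2-(1-\beta^{-1/2})\|u'\|^2\\
&+\sum_{i\in Z}\Big[\frac{\zeta_i^2+c_i}{s_i'}+\frac\alpha\beta\log s_i'+c_i-\log c_i-1\Big].
\end{aligned}
$$

We have the identity

$$\log(1+1/s)=\min_{c>0}\{c(1+1/s)-\log c-1\},$$

with minimizer $c=s/(1+s)$. Together with (3), it gives $G(z'\mid z)\ge U(z')$, with equality at $z'=z$.

The Hessian of $G$ in $z'=(u',\log s')$ is positive definite, and the minimizer is exactly (16). Writing $\nabla_1$ for the gradient in $z'$, we obtain

$$\nabla_1G(z\mid z)=\nabla U(z),\qquad\nabla_1G(\Phi(z)\mid z)=0. \tag{17}$$

On each compact set it follows that, for some $c>0$,

$$U(z)-U(\Phi(z))\ge c\|z-\Phi(z)\|^2,\qquad\|\nabla U(z)\|=O(\|z-\Phi(z)\|). \tag{18}$$

**Step 2: a recovering run converges in the rescaled variables.** We use Theorem 3.2 of Absil et al. (2005) in the following form. Let $V$ be real analytic on a Euclidean space, and let $(a_t)$ be a bounded sequence. Suppose that, for some $c>0$ and all large $t$,

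$$V(a_t)-V(a_{t+1})\ge c\|\nabla V(a_t)\|\,\|a_{t+1}-a_t\|,$$

and that $V(a_{t+1})=V(a_t)$ implies $a_{t+1}=a_t$. Then $(a_t)$ converges.

Along a recovering run, $z_t$ is bounded by Lemma 3, and $(w_t,\nu_t)$ has a positive limit. Thus $z_{t+1}=\Phi(z_t)+O(\varepsilon_t)$. Put

$$b_t=\sqrt{\varepsilon_t},\qquad a_t=(z_t,b_t),\qquad V(z,b)=U(z)+K'b^2.$$

By (18),

$$V(a_t)-V(a_{t+1})\ge\frac c2\|z_{t+1}-z_t\|^2+\big[K'(1-\beta^{-1/2})-O(1)\big]\varepsilon_t .$$

The difference $b_t-b_{t+1}$ is a fixed positive multiple of $b_t$. For large $K'$, the right side is therefore at least $c'\|a_{t+1}-a_t\|^2$ with $c'>0$. For the same reason, (18) gives $\|\nabla V(a_t)\|=O(\|a_{t+1}-a_t\|)$.

The cited theorem applies. Hence $(z_t,w_t,\nu_t)$ converges, and its limit is a fixed point of $F_0$.

**Step 3: every fixed point is unstable.** At a fixed point, (16) gives $s_i\ge(\beta/\alpha)s_i/(1+s_i)$. Thus $s_i\ge\sigma$, and $Q_s\le Q_{\sigma\mathbf 1}$. Some unit vector $p\in\mathcal P$ therefore satisfies

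$$Q_s(p)\le1-M(\sigma)<1-\beta^{-1/2}.$$

By (5), the Hessian $\nabla^2U$ is negative in the direction $(p,0)$.

Differentiating both identities in (17) at the fixed point gives the usual EM derivative formula (Dempster et al., 1977):

$$D\Phi=I-A^{-1}\nabla^2U,\qquad A=\nabla_1^2G\succ0 .$$

The matrix $A^{-1}\nabla^2U$ is similar to $A^{-1/2}(\nabla^2U)A^{-1/2}$, which has a negative eigenvalue. So $D\Phi$ has an eigenvalue greater than one, and so does $J=DF_0$.

**Step 4: the states that stay near a fixed point form a null set.** This step and the next adapt the standard saddle-avoidance argument (see Lee et al., 2019) to time-dependent maps.

Split the tangent space into the spectral subspaces of $J$ for eigenvalues of modulus greater than one and at most one. Write $\Delta=\Delta^u+\Delta^c$ accordingly. Choose norms on the two subspaces, and numbers $a>b>1$, such that

$$\|J\Delta^u\|\ge a\|\Delta^u\|,\qquad\|J\Delta^c\|\le b\|\Delta^c\|.$$

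Use the maximum of these norms on the whole space, and put $\eta=(a-b)/3$. On a small closed ball $\mathcal B$ about the fixed point, $F_{\varepsilon_t}-J$ is $\eta$-Lipschitz for all large $t$.

Consider two orbits that stay in $\mathcal B$ from a large time $T$ onward. If their difference satisfies $\|\Delta_t^u\|\ge\|\Delta_t^c\|$, then

$$\|\Delta_{t+1}^u\|\ge(a-\eta)\|\Delta_t^u\|\ge(b+\eta)\|\Delta_t^u\|\ge\|\Delta_{t+1}^c\| .$$

The condition persists and $a-\eta>1$, so boundedness forces $\Delta_t=0$.

The states at time $T$ whose orbits stay in $\mathcal B$ thus form a closed set that meets each translate of the expanding subspace at most once. By Step 3 that subspace is nontrivial, so Fubini's theorem shows that this set is null.

The interiors of countably many such balls cover all fixed points. By Step 2, for fixed $\lambda_0$, every recovering run belongs at some time $T$ to a null set that depends only on $T$.

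**Step 5: null sets pull back to null sets.** Fix $\lambda>0$. The unconstrained, unnormalized iteration $\Psi:(k,\gamma)\mapsto(\tilde k,\tilde\gamma)$ is an analytic self-map of the connected set $\mathbb R^\Omega\times(0,\infty)^n$. We claim that its Jacobian determinant is not identically zero.

Define $Yk=H_k^Ty$. This map is injective, since $H_k$ is normal and so $\|Yk\|=\|k*y\|=\|HWk\|$. Also $W_x^Ty=Y^Tx$.

Substitute $\gamma=\mu\gamma'$ and let $\mu\to0$. Then

$$x=\mu\Gamma'Yk/\lambda+O(\mu^2),\qquad C=\mu\gamma'+O(\mu^2).$$

The map $(k,\gamma')\mapsto(\tilde k,\tilde\gamma/\mu)$ extends analytically to $\mu=0$, where it equals

$$(k,\gamma')\longmapsto\Big(\frac{Y^T\Gamma'Yk}{\lambda\sum_i\gamma_i'},\ \frac{\gamma'}\alpha\Big).$$

The Jacobian of this map is block triangular and invertible. By continuity, the claim follows.

The critical set of $\Psi$ is therefore null, and elsewhere $\Psi$ is a local diffeomorphism. So preimages of null sets are null. A run with positive kernels coincides with the unconstrained run, and pulling back the countably many sets from Step 4 proves (a).

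**Parts (b) and (c).** Lemma 2 gives positivity and convergence in (b). If $k_\infty$ is a multiple of $k^\circ$, then invertibility of $H$ shows that the run recovers the truth. By (a), this happens only on a null set.

For the support claim, normalize the limit. It satisfies

$$p+H\xi=-e*\xi,\qquad\xi=O(\|p\|),\qquad\|p\|=O(\delta).$$

For small $\delta$, its support therefore contains $S$. If the support equals $S$, then $\xi_Z=0$, and

$$(1-M(0))\|p\|^2\le\|e*\xi\|^2=O(\|p\|^4).$$

When $M(0)<1$ and $\delta$ is small, this forces $p=0$.

For (c), Lemma 3 shows that every sufficiently small perturbation of a late state satisfies the hypotheses of Lemma 2. Its later kernels are positive, so (a) applies with initial noise level $\lambda_t$. ∎

### Proof of Theorem 2

We use the fact that, for $\sigma=\beta-1$, the numbers

$$\frac{\sqrt\beta\,\kappa\sigma}{1+\kappa\sigma}-1\qquad\text{and}\qquad\kappa(\beta-1)(\sqrt\beta-1)-1$$

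have the same sign. It therefore suffices to bound $M$.

**Part 1.** Let $p=We\in\mathcal P$ be a unit vector. Disjointness gives $(H^Tp)_i=x_i^\circ\langle k^\circ,e\rangle$ for $i\in S$. Hence

$$0=\langle p,y\rangle=\|x^\circ\|^2\langle k^\circ,e\rangle,$$

so $H^Tp$ vanishes on $S$. Since $\|H\|\le\|k^\circ\|_1=\sqrt\kappa$, every $\xi$ satisfies

$$\|p+H\xi\|\ge\langle p,p+H\xi\rangle\ge1-\sqrt\kappa\,\|\xi_Z\|.$$

Therefore, for $\sigma>0$,

$$Q_{\sigma\mathbf 1}(p)\ge\min_{a\ge0}\Big\{(1-\sqrt\kappa\,a)_+^2+\frac{a^2}\sigma\Big\}=\frac1{1+\kappa\sigma}.$$

The case $\sigma=0$ follows by continuity.

**Part 2.** Normalize $\|h\|=1$. Then $k^\circ\to h$ in $\ell^1$, so the Fourier transform of $k^\circ$ has no zeros for large $L$. For large $L$, none of the finitely supported convolutions below wraps around the grid. Since a convolution of nonzero finitely supported sequences is nonzero, $W$ is injective. Thus (1) is regular.

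Fix $0<\kappa'<\kappa(h)=|\hat h(0)|^2$. Real sequences $\xi\in\ell^2(\mathbb Z^d)$ with spectrum sufficiently close to zero satisfy $\|h*\xi\|^2>\kappa'\|\xi\|^2$ with a uniform relative margin.

The sequences $v*x^\circ$, with $v$ finitely supported, are dense in $\ell^2$, because the Fourier transform of $x^\circ$ is nonzero almost everywhere. There is consequently a two-dimensional space $\mathcal V$ of finitely supported sequences such that

$$\|h*v*x^\circ\|^2>\kappa'\|v*x^\circ\|^2\qquad(0\ne v\in\mathcal V).$$

For each large $L$, choose a unit vector $v\in\mathcal V$ such that $e=(k^\circ*v)\mathbf 1_\Omega$ satisfies $\langle We,y\rangle=0$. This is possible because it is one linear condition.

Put $p=We\in\mathcal P$ and $\xi=v*x^\circ$. Uniformly in $v$ and $N$, we have $p=H\xi+o(1)$ and $H\xi=h*\xi+o(1)$, and these norms are bounded away from zero. Testing (3) with multiples of $\xi$ gives

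$$\frac{Q_{\sigma\mathbf 1}(p)}{\|p\|^2}\le1-\frac{\langle p,H\xi\rangle^2}{\|p\|^2\big(\|H\xi\|^2+\|\xi\|^2/\sigma\big)}\le\frac1{1+\kappa'\sigma}+o(1).$$

Letting $\kappa'\uparrow\kappa(h)$ proves the upper bound on $\beta_c$. For a single spike, part 1 supplies the matching lower bound. ∎

### Proof of Theorem 3

Put $u_t=p_t/\sqrt{\lambda_t}$. On $\mathcal P$, the operator $P(I-R(s))$ is symmetric and positive semidefinite, with norm at most $M(\max_is_i)$. At a near state with $\|u_t\|\le1$, (8) therefore gives

$$\|u_{t+1}\|\le\sqrt{\beta_t}\,M\big(\max_is_{t,i}\big)\|u_t\|+O(\sqrt{\lambda_t}). \tag{19}$$

Let $a=\|u_0\|+\sqrt{\lambda_0}$ be small. During one period, (19) and (7) give $u_t=O(a)$ and $\xi_t/\sqrt{\lambda_t}=O(a)$. Induction in (10) then gives

$$\max_is_{t,i}\le\sigma_t+O(a)\qquad(1\le t<T),$$

uniformly in $s_0$. By continuity of $M$, there is $\Lambda<1$ such that, for all small $a$,

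$$\|u_T\|\le\Lambda\|u_0\|+O(\sqrt{\lambda_0}).$$

The ratio $\lambda_T/\lambda_0$ is a fixed number below one. For a sufficiently large constant $K$, the quantity $\|u\|+K\sqrt\lambda$ thus contracts by a fixed factor over the period.

The estimate is uniform in $s_0$, so it can be repeated in every period. By (7) and (9), the total change in $\nu$ is $O(\sum_t(\|p_t\|+\lambda_t))$, which is small. All states therefore remain near, $\nu_t$ converges, and $u_t\to0$. By (7), $\xi_t\to0$ as well. ∎

### Proof of Corollary 2

The run without a minimum noise level recovers its own limit $(k_\infty,x_\infty)$, which is regular by Lemma 2. Apply Lemmas 1 and 3 with this factorization as the reference, and normalize kernels with respect to it. This gives $r_t=O(\sqrt{\lambda_t})$, so (14) yields $E_T=O(\lambda_T)$.

From time $T$ onward, $\lambda=\lambda_T\in(\lambda_{\min}/\beta,\lambda_{\min}]$ is fixed. The updates in (2) then minimize, block by block, the free energy

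$$
\begin{aligned}
\mathcal F={}&\frac{\|y-k*x\|^2+\|k\|^2\sum_iC_i}\lambda+n\log\lambda\\
&+\sum_i\Big[\frac{x_i^2+C_i}{\gamma_i}+\log\frac{\gamma_i}{C_i}-1\Big].
\end{aligned}
$$

After the $(x,C)$ update, its value is the cost found by Wipf and Zhang,

$$\mathcal L_t=E_t/\lambda+\sum_i\log(\lambda+\|k_t\|^2\gamma_{t,i}).$$

We have $\mathcal L_T\le O(1)$ and $\mathcal L_t\ge E_t/\lambda+n\log\lambda$. The kernel update minimizes a quadratic over a convex set, so

$$\mathcal L_t-\mathcal L_{t+1}\ge\|(\tilde k_t-k_t)*x_t\|^2/\lambda .$$

Consequently,

$$\sup_{t\ge T}\|r_t\|^2+\sum_{t\ge T}\|(\tilde k_t-k_t)*x_t\|^2=O\big(\lambda\log(1/\lambda)\big). \tag{20}$$

Choose a small fixed ball about $k_\infty$ whose directions are bounded away from $k^\circ$. While $k_t$ lies in this ball, $x_t=H_{k_t}^{-1}(y+r_t)$ is close to $x_\infty$. Thus $W_{x_t}$ is uniformly injective, and

$$\|k_{t+1}-k_t\|=O\big(\|(\tilde k_t-k_t)*x_t\|\big).$$

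By (20) and the Cauchy–Schwarz inequality, $m$ such steps move the kernel by $O\big(\sqrt{m\lambda\log(1/\lambda)}\big)$. Since $k_T\to k_\infty$ as $\lambda_{\min}\to0$, leaving the ball requires $m\ge c/(\lambda\log(1/\lambda))$ for some $c>0$. ∎

## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16:531–547, 2005.

A. Y. Aravkin, J. V. Burke, and D. He. IRLS for sparse recovery revisited: examples of failure and a remedy. arXiv:1910.07095, 2019.

O. Bermond and J.-F. Cardoso. Approximate likelihood for noisy mixtures. In *Proc. ICA*, 1999.

I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Comm. Pure Appl. Math.*, 63:1–38, 2010.

A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. B*, 39:1–38, 1977.

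L. Fogliani, B. Loureiro, and M. Gabrié. Annealing in variational inference mitigates mode collapse: a theoretical study on Gaussian mixtures. arXiv:2602.12923, 2026.

H.-W. Kuo, Y. Lau, Y. Zhang, and J. Wright. Geometry and symmetry in short-and-sparse deconvolution. arXiv:1901.00256, 2019.

J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 176:311–337, 2019.

A. Levin, Y. Weiss, F. Durand, and W. T. Freeman. Efficient marginal likelihood optimization in blind deconvolution. In *Proc. CVPR*, 2011.

Z. Lin, M. Chen, and Y. Ma. The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices. arXiv:1009.5055, 2010.

M.-H. Nguyen, E. Pauwels, and P. Weiss. A Morse–Bott framework for blind inverse problems: local recovery guarantees and the failure of the MAP. arXiv:2508.02923, 2025.

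L. Peng, C. Kümmerle, and R. Vidal. Global linear and local superlinear convergence of IRLS for non-smooth robust regression. arXiv:2208.11846, 2022.

K. B. Petersen, O. Winther, and L. K. Hansen. On the slow convergence of EM and VBEM in low-noise linear models. *Neural Computation*, 17:1921–1926, 2005.

D. Wipf and H. Zhang. Revisiting Bayesian blind deconvolution. arXiv:1305.2362, 2013. Journal version in *J. Mach. Learn. Res.*, 15, 2014. Theorem numbers refer to the arXiv version.
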